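# A short convergence proof for the Polak-Ribière-Polyak method with Armand's line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand proposed a relaxation of the strong Wolfe line search under which the Polak-Ribière-Polyak (PRP) method generates only descent directions. For functions with a Lipschitz gradient, he proved that the iterates converge in the strongly convex case. He also proved that a modified method drives a subsequence of the gradients to zero whenever the function is bounded below. Both statements include the intermediate points accepted by the line searches. We obtain the two theorems from one short, self-contained argument. A single estimate on slopes handles both phases of the line search, and a one-line recurrence for the length of the directions handles the conjugate gradient iteration. The algorithms are unchanged. The objective is continuously differentiable, and the Lipschitz assumption is dropped in the first theorem and weakened in the second to uniform continuity of the gradient on the initial level set.

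**Key words.** unconstrained optimization, conjugate gradient method, line search, global convergence

**AMS subject classification.** 90C30, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Given $x_0$, the PRP method [11, 12] sets $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=g(x_k)$, the step length $\lambda_k>0$ comes from a line search, and

$$\beta_{k+1}=\frac{(g_{k+1}-g_k)^\top g_{k+1}}{\|g_k\|^2}. \tag{1.2}$$

A step satisfying the strong Wolfe conditions may produce an uphill direction $d_{k+1}$. Armand [1] overcomes this by relaxing the sufficient decrease test as the search proceeds, so that the search can go on until descent is obtained. He proves two convergence theorems, assuming that $g$ is Lipschitz continuous near the initial level set.

- If $f$ is strongly convex, the whole sequence of accepted points converges to the minimizer [1, Theorem 3.5].
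- If $f$ is only bounded below, the gradient norms at the accepted points have lower limit zero for a modified method [1, Theorem 3.7]. This method bounds the extrapolation steps and replaces $g_k$ in (1.2) by the gradient at an intermediate point.

The proofs in [1] begin with a five-part lemma on the line search and a separate limit argument for each of its two phases. For each theorem, infinite line searches are examined first. The remaining case is settled by bounding the gradients, showing that $\beta_k\to0$, bounding the directions, deducing $g_k^\top d_k\to0$, and returning to the strong curvature condition.

We shorten both parts. In Section 2, we show that every interpolated step, in either phase, comes with a nearby point where the slope differs by a fixed proportion. Hence the steps can converge only to a stationary point, and no minimizer needs to be located. In Section 3, we take the scalar product of $d_k=-g_k+\beta_kd_{k-1}$ with $d_k/\|d_k\|$ and obtain

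$$\|d_k\|\le c_k+|\beta_k|\,\|d_{k-1}\|,\qquad\text{where}\quad c_k:=\frac{|g_k^\top d_k|}{\|d_k\|}. \tag{1.3}$$

If $c_k\to0$ and $\beta_k\to0$, the directions themselves tend to zero, and so does $g_k=\beta_kd_{k-1}-d_k$. This uses neither a bound on the gradients nor the strong curvature condition. Both theorems then follow from one proposition.

Several ingredients are classical. The principle that short steps make $\beta_k$ small and force convergence is due to Powell [13], and was developed by Gilbert and Nocedal [7]. Yuan [15] treated strongly convex functions with Wolfe steps, assuming descent. Grippo and Lucidi [8, 9] obtained convergence by controlling the distance between the two points used in (1.2). General convergence criteria in terms of $\|d_k\|$ or $\beta_k$ are given in [5, 6] for strong Wolfe steps and in [4] for Wolfe steps. They cover small $\beta_k$, so (1.3) is a shortcut to a known type of conclusion. They presuppose, however, that the line search succeeds and that the directions are descent directions.

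Applying the mean value theorem to the last rejected trial is the usual way to analyze backtracking [3], and [1] argues in this way in the first phase. Proposition 3.2 is Wolfe's argument [14], applied at the same intermediate step as in [1]. A different modification of PRP for non-Lipschitz gradients is studied in [10]. No result from these works is used below.

## 2 The line search

We first restate the algorithm of [1, Section 2], writing its two phases as one loop. It acts on a function $\phi$ of one variable and is supplied with a stopping criterion.

**Assumption 2.1** *The function $\phi$ is continuously differentiable on $[0,\infty)$, $\phi'(0)<0$, and the stopping criterion holds at every step where $\phi'$ vanishes.*

Fix $\omega_1\in(0,1)$ and $\tau_I\in(0,\frac12)$. Iteration $i$ starts from the last accepted step $\alpha_i$ and a bound $b_i$, with $\alpha_0=0$ and $b_0=\infty$. It belongs to *Phase I* if $\phi'(\alpha_l)<0$ for all $l\le i$, and to *Phase II* otherwise. In Phase I, put

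$$s_i=\max_{0\le l\le i}\phi'(\alpha_l),\qquad \ell_i=\phi(0)+\omega_1\sum_{l<i}s_l(\alpha_{l+1}-\alpha_l).$$

A trial step $t$ is *accepted* if

$$\phi(t)\le\begin{cases}\ell_i+\omega_1s_i(t-\alpha_i)&\text{in Phase I},\\ \phi(\alpha_i)&\text{in Phase II},\end{cases} \tag{2.1}$$

and *rejected* otherwise. Each occurrence of $\tau$ below denotes an arbitrary number in $[\tau_I,1-\tau_I]$.

---

**Line search, iteration $i$**

1. Set $b=b_i$. If $b_i=\infty$, choose $t>\alpha_i$ by extrapolation. Otherwise set $t=\alpha_i+\tau(b_i-\alpha_i)$.
2. While $t$ is rejected, do the following:
   - set $b=t$ if the iteration is in Phase II or if $\phi'(t)>0$;
   - replace $t$ by $\alpha_i+\tau(t-\alpha_i)$.
3. Set $\alpha_{i+1}=t$, and stop if this step satisfies the stopping criterion.
4. If $\phi'(\alpha_{i+1})(\alpha_{i+1}-\alpha_i)<0$, set $b_{i+1}=b$. Otherwise set $b_{i+1}=\alpha_i$.

---

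The *standard extrapolation* takes any $t>0$ for $i=0$, and $t-\alpha_i\in[\tau_E\alpha_i,\tau_E'\alpha_i]$ for $i\ge1$, where $0<\tau_E<\tau_E'$. A second rule appears in Section 3. We allow any rule for which, within a given search, the extrapolation increments $t-\alpha_i$ are bounded away from zero.

We record three direct consequences of the instructions.

First, the closed intervals $J_i$ with ends $\alpha_i$ and $b_i$ are nested, and they are bounded in Phase II. Step 4 keeps $b_i$ on the downhill side of $\alpha_i$:

$$\phi'(\alpha_i)(t-\alpha_i)<0\qquad\text{for all }t\in J_i\setminus\{\alpha_i\}. \tag{2.2}$$

In particular, the steps increase during Phase I.

Second, in either phase a trial is accepted if it satisfies the Armijo inequality [2]

$$\phi(t)\le\phi(\alpha_i)+\omega_1\phi'(\alpha_i)(t-\alpha_i). \tag{2.3}$$

In Phase I this is because $\phi(\alpha_i)\le\ell_i$ and $\phi'(\alpha_i)\le s_i$. In Phase II it follows from (2.2). Since (2.3) holds for all $t\in J_i$ close enough to $\alpha_i$, Step 2 is finite.

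Third, the numbers $\ell_i$ decrease in Phase I, and the values $\phi(\alpha_i)$ do not increase in Phase II. Since $s_l\le s_i$ for $l\le i$, every Phase I iteration $i$ gives

$$\phi(\alpha_m)\le\phi(0)+\omega_1s_i\alpha_{i+1}\qquad\text{for all }m>i. \tag{2.4}$$

The case $i=0$ shows that no accepted value exceeds $\phi(0)$.

**Proposition 2.2** *Under Assumption 2.1, suppose that the line search never stops.*

*(i) If $\{\alpha_i\}$ is bounded, it converges to a zero of $\phi'$.*

*(ii) If $\phi$ is bounded below, then $\liminf|\phi'(\alpha_i)|=0$.*

**Proof.** Unless $\alpha_{i+1}$ is an extrapolation accepted at once, we have

$$\alpha_{i+1}=\alpha_i+\tau(p_i-\alpha_i), \tag{2.5}$$

where $p_i$ is the last trial rejected at iteration $i$, or $p_i=b_i$ if none was rejected. We claim that the segment from $\alpha_i$ to $p_i$ contains a point $\xi_i$ with

$$\phi'(\xi_i)/\phi'(\alpha_i)<\omega_1. \tag{2.6}$$

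There are two cases.

- The point $p_i$ was rejected at iteration $i$ or at an earlier Phase II iteration. In the latter event $\phi(p_i)>\phi(\alpha_i)$. In both events $p_i$ violates (2.3), so the mean value theorem and (2.2) give (2.6).
- Otherwise $p_i=b_i$ became an end of the interval because of its slope, either in Step 2 during Phase I or in the second alternative of Step 4. At that time, $\phi'(p_i)(p_i-t)>0$ held for all other points $t$ of the new interval. By nesting it holds for $t=\alpha_i$. By (2.2), the ratio in (2.6) is then negative for $\xi_i=p_i$.

Let $\{\alpha_i\}$ be bounded. If the search stays in Phase I, the sequence is increasing. In Phase II, $J_{i+1}$ is one of the two pieces into which $\alpha_{i+1}$ cuts the segment from $\alpha_i$ to $p_i$, so the lengths satisfy $|J_{i+1}|\le(1-\tau_I)|J_i|$. Either way, $\alpha_i$ has a limit $\alpha_*$.

As extrapolation increments are bounded away from zero, (2.5) holds for all large $i$. Thus

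$$|\xi_i-\alpha_i|\le|\alpha_{i+1}-\alpha_i|/\tau_I\to0.$$

If $\phi'(\alpha_*)\ne0$, the ratio in (2.6) tends to $1$, which is impossible. This proves (i), and also (ii) for bounded steps.

If $\{\alpha_i\}$ is unbounded, the search stays in Phase I and $\alpha_i\to\infty$. When $\phi$ is bounded below, (2.4) forces $s_i\to0$. The negative numbers $\phi'(\alpha_i)$ then have supremum zero, which proves (ii). $\square$

## 3 Application to the PRP method

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. The following assumption is weaker than the hypotheses of either theorem of [1].

**Assumption 3.1** *The continuously differentiable function $f$ is bounded below on $\mathcal L$, and $g$ is uniformly continuous on $\mathcal L$.*

At iteration $k$, the line search is applied to $\phi(\alpha)=f(x_k+\alpha d_k)$, which is then bounded below. We write $x_{k,i}=x_k+\alpha_id_k$ for its accepted points, including $x_{k,0}=x_k$, and we set $g_{k,i}=g(x_{k,i})$. By (2.4), $f(x_{k,i})\le f(x_k)$, so all these points lie in $\mathcal L$. Fix $\omega_2\in(0,1)$, and recall that $c_k$ is defined in (1.3).

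**Proposition 3.2** *Under Assumption 3.1, suppose that for every $k\ge0$ we have $g_k^\top d_k<0$ and the line search stops at a point $x_{k+1}$ with $g_{k+1}^\top d_k\ge\omega_2g_k^\top d_k$. Then $c_k\to0$.*

**Proof.** In the $k$th search, let $w\ge1$ be the first index with $\phi'(\alpha_w)\ge\omega_2\phi'(0)$, and put $z_k=x_{k,w}$. Iteration $w-1$ is in Phase I and $s_{w-1}<\omega_2\phi'(0)$. Inequality (2.4) and the choice of $w$ give, respectively,

$$\omega_1\omega_2\,c_k\|z_k-x_k\|\le f(x_k)-f(x_{k+1}),\qquad (1-\omega_2)c_k\le\|g(z_k)-g_k\|. \tag{3.1}$$

The differences $f(x_k)-f(x_{k+1})$ tend to zero. If $c_k$ were bounded away from zero along a subsequence, the first inequality would give $z_k-x_k\to0$ along it. The second would then contradict uniform continuity. $\square$

We describe the two methods of [1] together. To each new accepted point $x_{k,i}$ is attached a *reference point*, chosen among $x_{k,0},\dots,x_{k,i-1}$. Denote the gradient at this reference point by $\bar g_{k,i}$, and put

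$$\beta_{k,i}=\frac{(g_{k,i}-\bar g_{k,i})^\top g_{k,i}}{\|\bar g_{k,i}\|^2},\qquad d_{k,i}=-g_{k,i}+\beta_{k,i}d_k. \tag{3.2}$$

The line search stops when

$$|g_{k,i}^\top d_k|\le\omega_2|g_k^\top d_k|\qquad\text{and}\qquad g_{k,i}^\top d_{k,i}<0. \tag{3.3}$$

Then $x_{k,i}$, $\beta_{k,i}$ and $d_{k,i}$ become $x_{k+1}$, $\beta_{k+1}$ and $d_{k+1}$. The final reference point is denoted by $\bar x_k$, and its gradient by $\bar g_k$.

As noted in [1], stationarity must also be tested inside the line search: the whole method halts if some $g_{k,i}$ is zero. Assumption 2.1 then holds, because $g_{k,i}^\top d_k=0$ implies either $g_{k,i}=0$ or (3.3). If the method does not halt, the points $x_{k,i}$, in order of computation, form an infinite sequence. Limits refer to this sequence, which may end with one infinite line search.

**Proposition 3.3** *Under Assumption 3.1, suppose that there is a constant $C$ such that every completed line search satisfies*

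$$\|x_{k+1}-\bar x_k\|\le Cc_k. \tag{3.4}$$

*Then the method halts at a stationary point, or $\liminf\|g_{k,i}\|=0$.*

**Proof.** Otherwise there is $\varepsilon>0$ with $\|g_{k,i}\|\ge\varepsilon$ for all $k$ and $i$. This bound also covers the reference points, so

$$|\beta_{k,i}|\le\frac{\|g_{k,i}\|^2}{\varepsilon^2}+\frac{\|g_{k,i}\|}{\varepsilon}\le\frac{2\|g_{k,i}\|^2}{\varepsilon^2},
\qquad
g_{k,i}^\top d_{k,i}\le-\|g_{k,i}\|^2\Big(1-\frac{2|g_{k,i}^\top d_k|}{\varepsilon^2}\Big).$$

For fixed $k$, condition (3.3) therefore holds as soon as $|g_{k,i}^\top d_k|$ is small enough. By Proposition 2.2 (ii) every line search stops, and by Proposition 3.2, $c_k\to0$.

By (3.4) and uniform continuity, $r_k:=\|g_{k+1}-\bar g_k\|/\|\bar g_k\|\to0$. Hence $|\beta_{k+1}|\le r_k(1+r_k)\to0$. Now

$$\|d_k\|^2=-g_k^\top d_k+\beta_kd_{k-1}^\top d_k\le\big(c_k+|\beta_k|\,\|d_{k-1}\|\big)\|d_k\|,$$

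so $\|d_k\|\le c_k+\frac12\|d_{k-1}\|$ for large $k$. It follows that $d_k\to0$. Then $g_k=\beta_kd_{k-1}-d_k\to0$, a contradiction. $\square$

It remains to check (3.4) for each method. The *PRP algorithm* of [1] uses the standard extrapolation and always takes $x_k$ as the reference point, so that $\beta_{k+1}$ is given by (1.2).

Strong convexity of $f$ on $\mathcal L$ provides $\kappa>0$ such that

$$f(y)\ge f(x)+g(x)^\top(y-x)+\tfrac\kappa2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal L. \tag{3.5}$$

**Theorem 3.4** *Let $f$ be continuously differentiable, and strongly convex on $\mathcal L$. Then the PRP algorithm either halts at the unique minimizer $x_*$ of $f$, or the whole sequence $\{x_{k,i}\}$ converges to $x_*$.*

**Proof.** By (3.5) with $x=x_0$, the closed set $\mathcal L$ is bounded. So Assumption 3.1 holds and a minimizer $x_*$ exists. It is unique by (3.5).

Apply (3.5) to the pairs $(x,y)=(x_k,x_{k,i})$ and $(x,y)=(x_{k,i},x_*)$. Both satisfy $f(y)\le f(x)$, so

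$$\|x_{k,i}-x_k\|\le\tfrac2\kappa\,c_k,\qquad \|x_{k,i}-x_*\|\le\tfrac2\kappa\,\|g_{k,i}\|. \tag{3.6}$$

The first inequality gives (3.4). By Proposition 3.3 and the second inequality, either the method halts at $x_*$, or $x_*$ is a cluster point of $\{x_{k,i}\}$. Consider the latter case.

If some line search is infinite, its steps are bounded. Its points converge by Proposition 2.2 (i), and their limit must be $x_*$.

If every line search stops, then $c_k\to0$ by Proposition 3.2, so by (3.6) $x_*$ is also a cluster point of $\{x_k\}$. The decreasing sequence $f(x_k)$ thus tends to $f(x_*)$, and

$$\tfrac\kappa2\|x_{k,i}-x_*\|^2\le f(x_{k,i})-f(x_*)\le f(x_k)-f(x_*)\to0.\qquad\square$$

The *modified PRP algorithm* of [1] uses constants $0<\gamma_1<\gamma_2$. In the $k$th search it sets $\rho=c_k/\|d_k\|$ and $\bar\alpha_0=0$, and the reference point of $x_{k,i}$ is $x_k+\bar\alpha_id_k$.

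---

**Modified line search**

- In Step 1, an extrapolation satisfies $t-\alpha_i\in[\gamma_1\rho,\gamma_2\rho]$.
- In Step 3, before the stopping test, set $\bar\alpha_{i+1}=\alpha_i$ if $b_i=\infty$ and $\alpha_{i+1}-\bar\alpha_i>\gamma_2\rho$. Otherwise set $\bar\alpha_{i+1}=\bar\alpha_i$.

---

**Theorem 3.5** *Under Assumption 3.1, the modified PRP algorithm halts at a stationary point, or $\liminf\|g_{k,i}\|=0$.*

**Proof.** Consider a completed line search, with final step $\lambda_k$. Put $h=\gamma_2\rho$, and let $m$ be its last iteration with $b_m=\infty$. The final reference step is $\bar\alpha=\bar\alpha_{m+1}$. All trials of iteration $m$ lie in $[\alpha_m,\alpha_m+h]$, so the update rule gives

$$\bar\alpha\le\alpha_m<\alpha_{m+1}\le\bar\alpha+h.$$

If the search continues after iteration $m$, then $b_{m+1}$ is either $\alpha_m$ or one of those trials, so $J_{m+1}\subset[\alpha_m,\alpha_m+h]$. Whether it continues or not, $\lambda_k\in[\alpha_m,\alpha_m+h]$. Therefore

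$$\|x_{k+1}-\bar x_k\|=(\lambda_k-\bar\alpha)\|d_k\|\le2h\|d_k\|=2\gamma_2c_k,$$

and Proposition 3.3 applies. $\square$

The last bound is stated in [1, (3.9)] with $\gamma_2$ in place of $2\gamma_2$. The factor $2$ accounts for the steps taken after the reference point has been frozen, and it has no effect on the conclusion.

## 4 Conclusion

Theorems 3.4 and 3.5 contain Theorems 3.5 and 3.7 of [1], for the same algorithms and all their admissible parameters. They rest on the slope estimate (2.6) and the recurrence (1.3). The distance bound (3.4) comes from strong convexity for the first method and from the choice of reference point for the second.

The proof also shows which hypotheses can be relaxed. The first condition in (3.3) may be replaced by the weak curvature condition $g_{k,i}^\top d_k\ge\omega_2g_k^\top d_k$, with no change in the argument. A Lipschitz constant $L$ for $g$ on $\mathcal L$ is never needed. When one exists, (3.1) gives

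$$\omega_1\omega_2(1-\omega_2)\,c_k^2\le L\big(f(x_k)-f(x_{k+1})\big),$$

and summation recovers the Zoutendijk condition $\sum c_k^2<\infty$ of [1, Proposition 3.2].
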